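# Incremental Credit Assignment with a Continuum of Predictors: A Gaussian Limit and a Critical Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Incremental Credit Assignment (ICRA) scheme of Petridis and Kehagias replaces Bayes' rule by a division-free update with a constant step $\gamma$. We ask whether its credit function behaves like a posterior when the bank of predictors is refined to a continuum. We take $\gamma<1$, smooth scores in $[0,1]$, a compact convex parameter set, and a mean score whose only stationary point is a nondegenerate interior maximum. We prove that the credit concentrates at the best parameter and becomes Gaussian. This holds for every smooth positive prior if the scores are i.i.d., and for almost every prior, in a specified sense, if they are stationary and ergodic.

For exponentially mixing scores with nondegenerate noise, accuracy is governed by a number $\kappa$ proportional to $\gamma$. If $\kappa<1$, the error has the usual order $t^{-1/2}$. If $\kappa>1$, it has exact order $t^{-1/(1+\kappa)}$, and the credit density at the best parameter tends to zero with probability one. Both cases occur for Gaussian autoregressions.

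## 1 Introduction

A time series $y_1,y_2,\dots$ is observed, and we wish to find the best member of a family of predictors indexed by $\theta\in\Theta$. For finite $\Theta$, the ICRA scheme (Petridis & Kehagias, 1996) keeps a credit for each predictor and updates it by a polynomial substitute for Bayes' rule. Its authors stress that the bank may be made arbitrarily large. They also test it on a source whose parameter lies between the points of their grid. This suggests a question. *If the grid is refined to a continuum, does the credit function do the work of a posterior density?* It should then locate the best parameter, do so with error of order $t^{-1/2}$, and have a width comparable to that error.

We answer this question under assumptions (A1)–(A3) of Section 2: smoothness, a single nondegenerate stationary point of the mean score, and, for the rates, exponential mixing with nondegenerate noise. For dependent scores a null set of priors must be excluded. Let $H$ be the curvature of the mean score at the best parameter $\theta^*$, let $V$ be the covariance of the score gradient there, and let $\kappa$ be the largest eigenvalue of $\gamma H^{-1}V$.

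The credit concentrates at $\theta^*$ and is asymptotically Gaussian with precision $\gamma t(H+\gamma V)$. However, its centre has error of order $t^{-1/2}$ only if $\kappa<1$. If $\kappa>1$, the Gaussian narrows faster than its centre approaches $\theta^*$. The best predictor is then left in the tail, and its credit density vanishes.

The ICRA update has reappeared in several fields. It is the Weighted-Score Update of (Freeman et al., 2020), a relative of the Prod algorithm (Cesa-Bianchi, Mansour & Stoltz, 2007); those papers bound regret against finitely many experts. A diffusion analogue with finitely many strategies is studied in (Mertikopoulos & Viossat, 2016), where strong noise is shown to let inferior strategies survive. With linear scores of mean zero, the update is a stochastic localization scheme (Eldan, 2013; Chen & Eldan, 2022), and the fact that linear tilts build up a Gaussian factor comes from that theory.

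Gaussian limits for generalized posteriors are proved in (Chernozhukov & Hong, 2003; Miller, 2021) and, for predictive scores on time series, in (Sinha-Roy et al., 2025). In those settings the criterion in the exponent is specified in advance. In ICRA each increment depends on the current credit function, and this feedback causes the transition.

Our three regimes have the form familiar from the Robbins–Monro process (Sacks, 1958); the closest general result is (Zhang, 2016). That theory starts from a convergent finite-dimensional recursion with prescribed gain $1/t$. ICRA has an infinite-dimensional state and a constant step, so convergence, the reduction to finite dimension and the gain must all be derived. We also show that the limit in the slow regime is nonzero, which makes the rate exact. We know of no earlier limit theorem of this kind for the update.

## 2 Bayesian Estimation with a Continuum of Predictors

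Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. The *score* of predictor $\theta$ at time $t$ is a number $g_t(\theta)\in[0,1]$. Typically

$$g_t(\theta)=g\big(y_t-f(y_{t-1},\dots,y_{t-N};\theta)\big),\qquad g(e)=\exp(-e^2/2\sigma^2),\tag{1}$$

but the proofs do not use this form. We assume that $g_t$ is a $C^\infty$ function from $Q$ to $[0,1]$, where $Q$ is a closed cube containing $\Theta$ in its interior. We write $\|\cdot\|_p$ for the $C^p(Q)$ norm and put $a(\theta)\doteq E g_1(\theta)$.

**(A1)** The sequence $(g_t)$ is stationary and ergodic. For every $p$, all moments of $\|g_1\|_p$ are finite.

**(A2)** There is an interior point $\theta^*$ such that every other $\eta\in\Theta$ satisfies $\nabla a(\eta)\cdot(\theta-\eta)>0$ for some $\theta\in\Theta$. The Hessian $\nabla^2a(\theta^*)$ is negative definite.

Thus $\theta^*$ is the unique maximizer of $a$, and $\xi_t\doteq\nabla g_t(\theta^*)$ has mean zero. Concavity is not required. Define

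$$H\doteq-\nabla^2a(\theta^*),\qquad V\doteq E\,\xi_1\xi_1^T,\qquad \Gamma\doteq\lim_{t\to\infty}t^{-1}\mathrm{Cov}(\xi_1+\dots+\xi_t).\tag{2}$$

The matrix $\Gamma$ is needed only under the next assumption, whose first part ensures that it exists.

**(A3)** The strong mixing coefficients of $(g_t)$ decay exponentially, and $\Gamma$ is positive definite.

The natural Bayesian benchmark is the generalized posterior

$$p_t(\theta)=\frac{e^{\gamma g_t(\theta)}\,p_{t-1}(\theta)}{\int_\Theta e^{\gamma g_t}\,p_{t-1}}.\tag{3}$$

Under standard regularity conditions it is asymptotically Gaussian with covariance $(\gamma tH)^{-1}$. Its centre has asymptotic covariance $t^{-1}H^{-1}\Gamma H^{-1}$, whatever the value of $\gamma$ (Chernozhukov & Hong, 2003). We use these facts only for comparison.

## 3 Incremental Credit Assignment on a Continuum

Write $\mu(\chi)=\int_\Theta\chi\,d\mu$, and identify densities with measures. Fix $0<\gamma<1$. The ICRA recursion is

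$$q_t(\theta)=w_t(\theta)\,q_{t-1}(\theta),\qquad w_t\doteq1+\gamma(g_t-c_t),\qquad c_t\doteq q_{t-1}(g_t).\tag{4}$$

Since $1-\gamma\le w_t\le1+\gamma$ and $q_{t-1}(w_t)=1$, it preserves probability densities. It agrees with (3) to first order in $\gamma$. The decision $Z_t$ is the maximizer of $q_t$, with ties broken lexicographically.

For finitely supported $q_0$, (4) is eq. (13) of (Petridis & Kehagias, 1996). For fixed $t$ the map $q_0\mapsto q_t$ is weakly continuous, so (4) with a density is the limit of ever finer banks.

A prior density is *admissible* if its logarithm extends to a $C^3$ function on $Q$. To define *almost every prior*, fix any admissible $\pi$ and any $\epsilon_0>0$, however small. Let $\phi_1,\phi_2,\dots$ be the real trigonometric system on $Q$, with supremum norms 1, listed by nondecreasing length of the frequency. Let $U_1,U_2,\dots$ be independent with density $(1+|u|)^{-3}$, and independent of the data. Put

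$$q_0=\mu_z\doteq\frac{\pi e^{z}}{\int_\Theta\pi e^{z}},\qquad z=\epsilon_0\sum_{i\ge1}i^{-5}U_i\phi_i.\tag{5}$$

Since $\|\phi_i\|_3=O(i^3)$ and $E|U_i|<\infty$, this prior is almost surely admissible. "Almost every prior" refers to the law of (5).

Finally, define

$$J\doteq H+\gamma V,\qquad \kappa\doteq\text{largest eigenvalue of }\gamma H^{-1}V,\qquad \rho\doteq\frac1{1+\kappa},\tag{6}$$

and let $\mathcal E$ be the eigenspace of $\gamma H^{-1}V$ belonging to $\kappa$.

## 4 Convergence

We prove in turn that the credit concentrates, that it becomes Gaussian, and that its centre has three regimes. The letter $C$ denotes constants which may depend on the sample path but not on time. Put $h_s(\theta,c)\doteq\log(1+\gamma(g_s(\theta)-c))$ and

$$\ell_t(\theta)\doteq\frac1t\sum_{s=1}^th_s(\theta,c_s),\qquad \lambda(\theta,\mu)\doteq E\,h_1(\theta,\mu(g_1)),\tag{7}$$

where $\mu$ is a fixed probability measure on $\Theta$. Then $q_t=q_0e^{t\ell_t}$. By (A1) and the ergodic theorem, $\sup_t\|\ell_t\|_3<\infty$ with probability 1.

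### 4.1 Concentration

The first lemma rests on the fact that (4) expands volume in logarithmic coordinates, whatever the data. Volume arguments were used for multiplicative updates in games in (Cheung & Piliouras, 2019).

**Lemma 1** *Let $g_1,g_2,\dots$ be a fixed sequence of scores with $\sum_{s\le t}(1+\|g_s\|_{9d})^{9d}=O(t)$. Put $v_s\doteq q_{s-1}((g_s-c_s)^2)$. Then $\sum_{s\le t}v_s=O(\sqrt t)$ for almost every prior.*

**Proof:** After multiplying by a fixed cutoff equal to 1 near $\Theta$, we may regard the scores as smooth periodic functions on $Q$. The frequency of $\phi_i$ has order $i^{1/d}$. Hence the $i$-th Fourier coefficients of $h_s(\cdot,c)$ and $\partial_ch_s(\cdot,c)$ are bounded by $Ci^{-9}(1+\|g_s\|_{9d})^{9d}$, uniformly in $c\in[0,1]$.

Let $P_n$ be the projection on $\phi_1,\dots,\phi_n$, and define

$$T_s^n(z)\doteq z+P_nh_s\big(\cdot,\mu_z(g_s)\big),\qquad B_s^n(\cdot,c)\doteq1+(g_s-c)\,P_n\partial_ch_s(\cdot,c).$$

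As $n\to\infty$, $B_s^n$ tends uniformly to $(1+\gamma(g_s-c))^{-1}\ge1/2$. Fix $t$ and take $n$ so large that $B_s^n>0$ for all $s\le t$.

The map $T_s^n$ changes only the first $n$ coefficients of $z$. Its derivative in these coefficients is the identity plus a matrix of rank one. The determinant is $\mu_z(B_s^n(\cdot,c))>0$, where $c=\mu_z(g_s)$.

The map is also injective. Indeed, if $z'=T_s^n(z)$, then $\mu_z(g_s)$ is a zero of

$$c\mapsto\int_\Theta(g_s-c)\,e^{z'-P_nh_s(\cdot,c)}\,\pi .$$

The derivative of this function is $-\int_\Theta B_s^n\,e^{z'-P_nh_s}\,\pi<0$. So $z'$ determines $\mu_z(g_s)$, and hence $z$.

Therefore $T^n=T_t^n\circ\dots\circ T_1^n$ is injective, and it moves the $i$-th coefficient by at most $Cti^{-9}$. Under (5), this displacement multiplies the density of that coefficient by at least

$$(1+Cti^{-4})^{-3}\ge\exp(-3\sqrt{Ct}\,i^{-2}).$$

Condition on the coefficients beyond the $n$-th and change variables. Since the image of $T^n$ has probability at most 1, we get $E\det DT^n\le e^{C\sqrt t}$, with $C$ independent of $n$ and $t$.

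As $n\to\infty$, the densities associated with the successive iterates tend uniformly to $q_1,\dots,q_t$. Fatou's lemma gives

$$E\prod_{s=1}^tq_{s-1}(1/w_s)\le e^{C\sqrt t}.\tag{8}$$

With $x=\gamma(g_s-c_s)$ we have $1/w_s=1-x+x^2/(1+x)$ and $q_{s-1}(x)=0$. So the $s$-th factor in (8) is at least $1+\gamma^2v_s/2\ge e^{\gamma^2v_s/4}$. Markov's inequality and the Borel–Cantelli lemma finish the proof. •

**Lemma 2** *Assume (A1). For almost every prior, with probability 1,*

$$\sup_{\theta\in\Theta}\Big|\ell_t(\theta)-\frac1t\sum_{s=1}^t\lambda(\theta,q_{s-1})\Big|\to0.\tag{9}$$

*If the scores are independent, this holds for every admissible prior.*

**Proof:** Put $F_s(\theta,\mu)=h_s(\theta,\mu(g_s))-\lambda(\theta,\mu)$. In the independent case the $F_s(\theta,q_{s-1})$ are bounded martingale differences. Their averages tend to zero on a countable dense set of $\theta$ and are equi-Lipschitz in $\theta$. This gives (9).

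In the general case, the $F_s$ form a bounded, centred, stationary ergodic sequence of continuous functions of $(\theta,\mu)$. The domain is compact and metrizable in the weak topology. The ergodic theorem in separable Banach spaces gives

$$\delta_L\doteq E\sup_{\theta,\mu}\Big|\frac1L\sum_{j=1}^LF_j(\theta,\mu)\Big|\to0\qquad(L\to\infty).$$

Now $\int|q_s-q_{s-1}|\le\gamma\sqrt{v_s}$. By Lemma 1 and Fubini's theorem, for almost every prior the averages of these numbers tend to zero with probability 1. Also, $F_s$ is Lipschitz in $\mu$ for the total variation distance, with a deterministic constant. So for fixed $L$, uniformly in $\theta$,

$$\frac1t\sum_{s\le t}F_s(\theta,q_{s-1})=\frac1t\sum_{r\le t}\frac1L\sum_{j=1}^LF_{r+j}(\theta,q_r)+o(1).$$

Bound each inner average by its supremum over $(\theta,\mu)$ and apply the ergodic theorem. The upper limit in (9) is then at most $\delta_L$, for every $L$. •

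**Theorem 3** *Assume (A1) and (A2), and put $\lambda_*\doteq\lambda(\cdot,\delta_{\theta^*})$. For almost every prior, with probability 1,*

$$q_t\to\delta_{\theta^*}\ \text{weakly},\qquad Z_t\to\theta^*,\qquad \ell_t\to\lambda_*\ \text{uniformly on }\Theta.\tag{10}$$

*If the scores are independent, this holds for every admissible prior.*

**Remarks:** We call an admissible prior *consistent* if (10) holds with probability 1. Section 5 shows that for dependent scores some priors can fail to be consistent.

The number $\lambda(\theta,\delta_\eta)$ is the growth rate of a little credit at $\theta$ when the rest sits at $\eta$; it is an invasion exponent in the sense of (Metz, Nisbet & Geritz, 1992). The proof uses the fact that, in a continuum, every $\eta\ne\theta^*$ is invaded by some close neighbour.

We do not use the finite-bank theorem of (Petridis & Kehagias, 1996). Its proof infers positivity of the limiting credit from positivity at each finite time, and that inference is not justified.

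**Proof:** Put $D(\theta,\mu)=E(g_1(\theta)-\mu(g_1))^2$. For $|x|\le\gamma$, the function $\log(1+x)$ is Lipschitz and at most $x-x^2/4$. Hence

$$\lambda(\theta,\mu)\le\gamma\big(a(\theta)-\mu(a)\big)-\frac{\gamma^2}4D(\theta,\mu),\qquad|\lambda(\theta,\mu)-\lambda(\theta,\delta_\eta)|\le C\sqrt{D(\eta,\mu)}.\tag{11}$$

We work on a path where (9) holds. The $\ell_t$ are equi-Lipschitz and $\int q_0e^{t\ell_t}=1$. A ball of radius $1/t$ centred in $\Theta$ meets $\Theta$ in volume at least $t^{-d}/C$. It follows that $\max_\Theta\ell_t\to0$.

The compact set $S_t=\{\theta\in\Theta:\ell_t(\theta)\ge-t^{-1/2}\}$ carries credit at least $1-e^{-\sqrt t}$. Let $\eta_t$ minimize $a$ on $S_t$, and put

$$b_t=\frac1t\sum_{s\le t}q_{s-1}(a),\qquad D_t=\frac1t\sum_{s\le t}D(\eta_t,q_{s-1}).$$

By (9) and (11),

$$q_t(a)-b_t+o(1)\ \ge\ a(\eta_t)-b_t\ \ge\ \frac\gamma4D_t-o(1).\tag{12}$$

Take any subsequence along which $\limsup(q_t(a)-b_t)\le0$. Along it, (12) gives $D_t\to0$ and $a(\eta_t)-b_t\to0$. Then (9) and (11) give $\ell_t-\lambda(\cdot,\delta_{\eta_t})\to0$ uniformly. So every limit point $\eta$ of these $\eta_t$ satisfies $\lambda(\cdot,\delta_\eta)\le0$ on $\Theta$. This function vanishes at $\eta$ and has gradient $\gamma\nabla a(\eta)$ there. By (A2), $\eta=\theta^*$. Hence $b_t\to a(\theta^*)$ along the subsequence.

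Consequently, for each $\epsilon>0$ there is $\delta>0$ such that, for large $t$,

$$b_t\le a(\theta^*)-\epsilon\quad\Rightarrow\quad q_t(a)-b_t\ge\delta.$$

But $b_{t+1}-b_t=(q_t(a)-b_t)/(t+1)$. These steps tend to zero and the harmonic series diverges, so $b_t\to a(\theta^*)$.

Now (12) gives $a(\eta_t)\to a(\theta^*)$. Thus $S_t$ shrinks to $\theta^*$, and $q_t\to\delta_{\theta^*}$. Continuity of $\lambda$ and (9) give $\ell_t\to\lambda_*$. By (11), $\lambda_*<0$ except at $\theta^*$, where it vanishes. Hence $Z_t\to\theta^*$. •

### 4.2 Gaussian shape

**Theorem 4** *Assume (A1), (A2) and a consistent prior. With probability 1, the total variation distance between $q_t$ and $\mathcal N(Z_t,(\gamma tJ)^{-1})$ tends to zero, and*

$$\log q_t(\theta^*)=\frac d2\log t-\frac{\gamma t}2(1+o(1))(Z_t-\theta^*)^TJ(Z_t-\theta^*)+O(1).\tag{13}$$

*Moreover, for all large $t$ and all $\chi\in C^2(Q)$,*

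$$|q_t(\chi)-\chi(Z_t)|\le C\|\chi\|_2/t,\qquad|Z_t-Z_{t-1}|\le C\|g_t\|_1/t.\tag{14}$$

**Proof:** We apply Laplace's method to $L_t=\log q_t$. The functions $L_t/t$ are bounded in $C^3$ and tend uniformly to $\lambda_*$. So they converge in $C^2$ near $\theta^*$. Differentiating (7) gives

$$\nabla^2\lambda_*(\theta^*)=-\gamma H-\gamma^2V=-\gamma J.$$

Hence there are $r,c>0$ such that, for large $t$, we have $\nabla^2L_t\le-2ctI$ on the ball $|\theta-\theta^*|\le2r$, which lies in $\Theta$. Also $\nabla L_t(Z_t)=0$, and $q_t$ is exponentially small outside the ball $|\theta-Z_t|\le r$.

For $|u|\le r\sqrt t$, the ratio $q_t(Z_t+u/\sqrt t)/q_t(Z_t)$ is at most $e^{-c|u|^2}$. It tends locally uniformly to $\exp(-\gamma u^TJu/2)$. Dominated convergence gives the Gaussian limit and shows that $t^{-d/2}q_t(Z_t)$ has a positive finite limit. Taylor's formula at $Z_t$ then gives (13).

The same Gaussian bound gives $\int|\theta-Z_t|^2q_t=O(1/t)$. For $|u|\le r$ we have $|L_t(Z_t+u)-L_t(Z_t-u)|\le Ct|u|^3$, so

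$$|q_t(Z_t+u)-q_t(Z_t-u)|\le Ct^{d/2+1}|u|^3e^{-ct|u|^2}.$$

Therefore $\int(\theta-Z_t)q_t=O(1/t)$ as well, and the first bound in (14) follows by expanding $\chi$. The second follows from

$$2ct\,|Z_t-Z_{t-1}|\le|\nabla L_t(Z_{t-1})|=|\nabla\log w_t(Z_{t-1})|.\quad\bullet$$

### 4.3 Accuracy

From now on we assume (A1)–(A3) and fix a consistent prior. We write $x_t\lesssim t^\alpha$ if, with probability 1, $|x_t|=O(t^{\alpha+\epsilon})$ for every $\epsilon>0$. By (A1) and Borel–Cantelli, $\|g_t\|_p\lesssim1$.

We use two published results. Each applies to a centred stationary sequence which has all moments and is exponentially strongly mixing.

* (Yokoyama, 1980.) For such a real sequence, $E|A_1+\dots+A_n|^p=O(n^{p/2})$ for every $p>2$.
* (Kuelbs & Philipp, 1980.) Such a sequence of vectors $\xi_s$ can be realized together with independent $\mathcal N(0,\Gamma)$ vectors $\zeta_s$ so that, for some $\delta>0$, with probability 1,

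$$\bar\xi_t-\bar\zeta_t=O(t^{-1/2-\delta}).\tag{15}$$

A bar denotes the average of the first $t$ terms.

**Lemma 5** *Let $A_s=A(g_s)$ be real and centred, with all moments finite, and let $0\le\beta\le1/2$. If a random sequence satisfies $x_s\lesssim s^{-\beta}$ and $x_{s+1}-x_s\lesssim s^{-1}$, then $\sum_{s\le t}A_sx_s\lesssim t^{(1-\beta)/2}$.*

**Proof:** Yokoyama's bound with large $p$, a union bound and Borel–Cantelli give

$$\max_{0\le r<r'\le n}(r'-r)^{-1/2}\Big|\sum_{r<s\le r'}A_s\Big|\lesssim1.$$

Split any subinterval of $(n,2n]$ into $O(n^\beta)$ blocks of length at most $L=\lceil n^{1-\beta}\rceil$. By summation by parts, each block contributes $\lesssim L^{1/2}(n^{-\beta}+L/n)$, uniformly over the blocks. The total is $\lesssim n^{(1-\beta)/2}$. Now sum over dyadic $n$. •

In the remaining proofs we choose affine coordinates in which

$$\theta^*=0,\qquad J=I,\qquad H=\mathrm{diag}(\rho_1,\dots,\rho_d),\qquad\rho_1\le\dots\le\rho_d\le1.$$

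Then $\gamma V=I-H$ and $\rho_1=\rho$. The space $\mathcal E$ is spanned by the axes with $\rho_i=\rho$.

**Lemma 6** *Let $\beta=\min(\rho,1/2)$. Then $Z_t\lesssim t^{-\beta}$. Moreover, there is a deterministic polynomial map $R$, with no terms of degree below two, such that*

$$Z_t=\frac{I-H}t\sum_{s=1}^{t-1}Z_s+\bar\xi_t+\nu_t+e_t,\qquad\nu_t\doteq\frac1t\sum_{s=1}^tR(Z_t,Z_{s-1}),\qquad e_t\lesssim t^{-(1+\beta)/2}.\tag{16}$$

**Proof:** Define

$$\psi_s(\theta,\eta)=\frac{\nabla g_s(\theta)}{1+\gamma(g_s(\theta)-g_s(\eta))}.$$

In the equation $\nabla\log q_t(Z_t)=0$, replace each $c_s$ by $g_s(Z_{s-1})$. By (14) this changes the $s$-th term by $\lesssim s^{-1}$, uniformly in $t$. Thus

$$\frac1t\sum_{s=1}^t\psi_s(Z_t,Z_{s-1})\lesssim t^{-1}.\tag{17}$$

We have $\psi_s(0,0)=\xi_s$. At the origin, the derivative in $\theta$ is $\nabla^2g_s(0)-\gamma\xi_s\xi_s^T$, with mean $-I$. The derivative in $\eta$ is $\gamma\xi_s\xi_s^T$, with mean $I-H$.

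First expand (17) to first order. The remainder of $\psi_s$ is at most $M_s(|\theta|^2+|\eta|^2)$, where $M_s$ is stationary, ergodic and integrable. Apply the ergodic theorem to the coefficient of $Z_t$. Apply Lemma 5, with exponent 0, to $\xi_s$ and to the centred coefficient of $Z_{s-1}$; its hypotheses hold by (14). For each $0<\alpha<\beta$ this gives

$$(1-o(1))|Z_t|\le\frac1t\sum_{s\le t}\big(1-\rho+M_s|Z_{s-1}|\big)|Z_{s-1}|+o(t^{-\alpha}).$$

Let $X_t=\max_{0\le s\le t}(s+1)^\alpha|Z_s|$. The ergodic theorem and summation by parts give $\sum_{s\le t}M_ss^{-\alpha}=O(t^{1-\alpha})$. Since $Z_s\to0$, we obtain

$$(t+1)^\alpha|Z_t|\le\Big(\frac{1-\rho}{1-\alpha}+o(1)\Big)X_{t-1}+o(1).$$

The fraction is less than 1, so $X_t$ is bounded. Hence $Z_t\lesssim t^{-\beta}$.

Next expand (17) to an order $p\ge1/\beta$. The remainder contributes $\lesssim t^{-1}$. Each nonconstant term has the form $t^{-1}\sum_sA(g_s)Z_t^jZ_{s-1}^k$, with multi-indices $j,k$. By Lemma 5, replacing $A(g_s)$ by its mean costs $\lesssim t^{-1/2-\beta}$ if $k=0$, and $\lesssim t^{-(1+\beta)/2}$ otherwise. Let $R$ collect the mean terms of degrees 2 to $p$, and absorb the linear term in $Z_0$ into $e_t$. This is (16). •

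We come to the main result.

**Theorem 7** *Assume (A1)–(A3) and a consistent prior.*

*(i) If $\kappa<1$, then $\sqrt t\,(Z_t-\theta^*)\to\mathcal N(0,\Sigma)$ in law, where $\Sigma$ is the unique solution of*

$$H\Sigma H-\gamma^2V\Sigma V=\Gamma.\tag{18}$$

*(ii) If $\kappa=1$, then $\sqrt{t/\log t}\,(Z_t-\theta^*)$ converges in law to a centred Gaussian whose support is $\mathcal E$.*

*(iii) If $\kappa>1$, then $t^{1/(1+\kappa)}(Z_t-\theta^*)$ converges with probability 1 to a random vector $W\in\mathcal E$. The law of $W$ has no atoms; in particular $W\ne0$ with probability 1.*

**Remarks:** Equation (16) shows the mechanism. The decision is attracted to the average of the past decisions, which does not happen under (3). The transition occurs when the weight $1-\rho$ of this attraction reaches one half.

Below the transition, (18) shows that $\Sigma$ exceeds the benchmark $H^{-1}\Gamma H^{-1}$ by $\gamma^2H^{-1}V\Sigma VH^{-1}$. The location of the transition depends on the one-step covariance $V$, and not on the long-run covariance $\Gamma$.

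**Proof:** *Step 1: the linear equation.* For a sequence $u$, let $x=Gu$ solve $x_t=u_t+t^{-1}(I-H)\sum_{1\le s<t}x_s$. Then (16) says that $Z=G(\bar\xi+\nu+e)$. In coordinates,

$$(Gu)_t^i=u_t^i+\sum_{s<t}G_{ts}^iu_s^i,\qquad 0\le G_{ts}^i=\frac{1-\rho_i}t\prod_{s<r<t}\Big(1+\frac{1-\rho_i}r\Big)\le t^{-\rho}s^{\rho-1}.\tag{19}$$

For fixed $s$, $t^\rho G_{ts}^i$ converges as $t\to\infty$, and the limit is zero if $\rho_i>\rho$. When $u=\bar\xi$, differencing gives $x_t=x_{t-1}+(\xi_t-Hx_{t-1})/t$. Hence

$$(G\bar\xi)_t^i=\sum_{s\le t}\omega_{ts}^i\xi_s^i,\qquad\omega_{ts}^i=\frac1s\prod_{s<r\le t}\Big(1-\frac{\rho_i}r\Big)=t^{-\rho_i}s^{\rho_i-1}\big(1+O(1/s)\big),\tag{20}$$

uniformly in $t\ge s$. The same formula holds for $\zeta$. Note also that $\nu_t\lesssim t^{-2\beta}$.

*Step 2: the case $\kappa\le1$.* Here $\rho\ge1/2$. By (15) and (16), $Z=G\bar\zeta+Gu$, with $u_t=O(t^{-1/2-\delta})$ for some $\delta>0$. By (19), $(Gu)_t$ is $o(t^{-1/2})$ if $\rho>1/2$, and $O(t^{-1/2})$ if $\rho=1/2$. It is negligible in both cases.

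The vector $(G\bar\zeta)_t$ is centred Gaussian, with covariances

$$\Gamma_{ij}\,t^{-\rho_i-\rho_j}\sum_{s\le t}s^{\rho_i+\rho_j-2}\big(1+O(1/s)\big).$$

If $\rho>1/2$, then $t$ times this expression tends to $\Sigma_{ij}=\Gamma_{ij}/(\rho_i+\rho_j-1)$. Since $\rho_i\rho_j-(1-\rho_i)(1-\rho_j)=\rho_i+\rho_j-1$, this is equivalent to (18), which keeps its form under linear changes of coordinates.

If $\rho=1/2$, then $t/\log t$ times the expression tends to $\Gamma_{ij}$ when $\rho_i=\rho_j=1/2$, and to zero otherwise. This proves (i) and (ii).

*Step 3: convergence for $\kappa>1$.* Now $\beta=\rho<1/2$, and $\bar\xi_t+\nu_t+e_t=O(t^{-\alpha})$ for some $\alpha>\rho$. Dominated convergence in (19) shows that $t^\rho Z_t$ tends to a limit $W\in\mathcal E$.

*Step 4: absence of atoms.* Let $\mathcal F_n$ be generated by $g_1,\dots,g_n$. Construct a second copy $(g_t')$ of the scores which agrees with $(g_t)$ up to time $n$ and is conditionally independent of it given $\mathcal F_n$. Primes refer to this copy, and $\Delta$ denotes the difference between the copies. For every vector $w$,

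$$P(W=W')\ge E\big[P(W=w\mid\mathcal F_n)^2\big]\ge P(W=w)^2.$$

So it suffices to prove that $P(W=W')\to0$ as $n\to\infty$.

Put $\|x\|_*=\sup_{t\ge1}t^\rho|x_t|$. If $u_t=0$ for $t\le n$ and $|u_t|\le At^{-\alpha}$ with $\alpha>\rho$, then (19) gives

$$\|Gu\|_*\le\big(1+(\alpha-\rho)^{-1}\big)A\,n^{\rho-\alpha}.\tag{21}$$

The sequences $\Delta\bar\xi$, $\Delta\nu$ and $\Delta e$ vanish for $t\le n$. Fix $0<\epsilon<\min(\rho/2,\,1/2-\rho)$. Each copy has the original law, so there are random constants $A_n$, bounded in probability, with

$$|\Delta\bar\xi_t|\le A_nt^{-1/2+\epsilon},\qquad|\Delta e_t|\le A_nt^{-1/2-\epsilon},\qquad|\Delta\nu_t|\le A_nt^{-2\rho}\|\Delta Z\|_*.$$

The last bound holds because the derivative of $R$ vanishes at the origin, $\|Z\|_*$ and $\|Z'\|_*$ are finite, and $2\rho<1$. By (21),

$$\|\Delta Z\|_*\le O_P(n^{\rho-1/2+\epsilon})+O_P(n^{-\rho})\|\Delta Z\|_*.$$

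Since $\|\Delta Z\|_*$ is finite, it is $O_P(n^{\rho-1/2+\epsilon})$. A second use of (21) gives $\|G(\Delta\nu+\Delta e)\|_*=o_P(n^{\rho-1/2})$.

Let $\omega_s=\lim_tt^\rho\omega_{ts}^1=s^{\rho-1}(1+O(1/s))$. The ratio $t^\rho\omega_{ts}^1/\omega_s$ does not depend on $s$ and tends to 1. Therefore the first coordinates satisfy

$$n^{1/2-\rho}\Delta W^1=Y_n-Y_n'+o_P(1),\qquad Y_n\doteq n^{1/2-\rho}\sum_{s>n}\omega_s\xi_s^1.\tag{22}$$

We have $\omega_{s+1}-\omega_s=O(s^{\rho-2})$. Summation by parts and (15) show that the series converges, and that replacing $\xi$ by $\zeta$ changes $Y_n$ by $o(1)$. So $Y_n$ and $Y_n'$ each tend in law to $\mathcal N(0,\Gamma_{11}/(1-2\rho))$.

They are also asymptotically independent. Let $\tilde Y_n$ be $Y_n$ without its first $\lfloor n^{1/4}\rfloor$ terms, so that $Y_n-\tilde Y_n=O_P(n^{-1/4})$. For bounded continuous $\chi_1,\chi_2$, conditional independence gives

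$$\mathrm{Cov}\big(\chi_1(\tilde Y_n),\chi_2(Y_n')\big)=\mathrm{Cov}\big(\chi_1(\tilde Y_n),E[\chi_2(Y_n')\mid\mathcal F_n]\big),$$

and this tends to zero by mixing. Thus (22) has a Gaussian limit with positive variance, and $P(W=W')\to0$. •

**Corollary 8** *Assume (A1)–(A3) and a consistent prior.*

*(i) If $\kappa<1$, then $\log q_t(\theta^*)=\frac d2\log t+O_P(1)$. The covariance $(\gamma tJ)^{-1}$ reported by the credit equals the asymptotic error covariance $\Sigma/t$ if and only if $H=\gamma(V+\Gamma)$.*

*(ii) If $\kappa\ge1$, the total credit of $\{\theta:q_t(\theta)>q_t(\theta^*)\}$ tends to 1 in probability.*

*(iii) If $\kappa>1$, then with probability 1*

$$t^{-\frac{\kappa-1}{\kappa+1}}\log q_t(\theta^*)\to-\frac\gamma2\,W^TJW<0.$$

**Proof:** The statements about $\log q_t(\theta^*)$ follow from (13) and Theorem 7, since $1-2\rho=(\kappa-1)/(\kappa+1)$. In our coordinates, $\Sigma=\gamma^{-1}I$ solves (18) exactly when $\gamma\Gamma=2H-I=H-\gamma V$.

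If $\kappa\ge1$, then $t|Z_t-\theta^*|^2\to\infty$ in probability, so $q_t(\theta^*)/q_t(Z_t)\to0$ in probability. On the ball $|\theta-Z_t|\le M/\sqrt t$, the ratio $q_t/q_t(Z_t)$ stays bounded away from zero. The limiting credit of this ball tends to 1 as $M\to\infty$, which proves (ii). •

## 5 Examples

**1. Autoregression.** Let $y_t=\theta^*\cdot x_t+\varepsilon_t$ be a stable stationary autoregression. Here $x_t=(y_{t-1},\dots,y_{t-d})$, the $\varepsilon_t$ are independent $\mathcal N(0,\tau^2)$, and $\theta^*$ is interior to $\Theta$. Use linear predictors and the Gaussian score (1). The normalizing constant of the original score is absorbed in $\gamma$.

The series is exponentially mixing (Mokkadem, 1988), and $\|g_t\|_p\le C(1+|x_t|)^p$ with a deterministic constant. With $S=\mathrm{Cov}(x_t)$,

$$a(\theta)=\frac{\sigma}{\sqrt{\sigma^2+\tau^2+(\theta-\theta^*)^TS(\theta-\theta^*)}},\qquad\xi_t=\frac{\varepsilon_t}{\sigma^2}\,e^{-\varepsilon_t^2/2\sigma^2}x_t .$$

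The $\xi_t$ are martingale differences, so $\Gamma=V$. Writing $r=\tau^2/\sigma^2$, Gaussian integration gives

$$H=\frac{S}{\sigma^2(1+r)^{3/2}},\qquad V=\frac{rS}{\sigma^2(1+2r)^{3/2}},\qquad\kappa=\gamma r\Big(\frac{1+r}{1+2r}\Big)^{3/2}.$$

Thus (A1)–(A3) hold, and the results apply for almost every prior. If $\kappa<1$, the error covariance is that of the benchmark (3) multiplied by $1/(1-\kappa^2)$. The width of the credit is correct exactly when $\kappa=1/2$.

For $\gamma=0.99$, the transition is at $\sigma\approx0.67\,\tau$. Some rounded values follow.

| $\sigma/\tau$ | $\kappa$ | Order of the error | Credit density at $\theta^*$ |
|---|---|---|---|
| $1$ | $0.54$ | $t^{-1/2}$ | grows like $t^{d/2}$ |
| $1/2$ | $1.64$ | $t^{-0.38}$ | tends to zero |
| $1/4$ | $5.86$ | $t^{-0.15}$ | tends to zero |

It is noted in (Petridis & Kehagias, 1996) that a smaller $\sigma$ makes the scheme respond faster. In a continuum this has a price. Halving $\sigma$ from the true noise level destroys the $t^{-1/2}$ rate, although the autoregressive model is correct.

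**2. An exceptional prior.** The words "almost every" cannot be removed from Theorem 3. Let $\Theta=[-1,1]$. Choose $\omega>0$ with $\int_\Theta\sqrt{2-\theta^2}\cos\omega\theta\,d\theta=0$. This is possible because the integral equals $2\omega^{-1}\sin\omega+O(\omega^{-2})$. For small $\epsilon$, define the densities

$$\pi_j(\theta)=\tfrac12\Big(1+\epsilon\sqrt{2-\theta^2}\,\cos(\omega\theta+j\pi/2)\Big),\qquad j=0,1,2,3.$$

Let $j_0,j_1,\dots$ be independent and uniform on $\{0,1,2,3\}$, and put

$$g_t=\frac12+\frac1\gamma\Big(\frac{\pi_{j_t}}{\pi_{j_{t-1}}}-1\Big).$$

For small $\epsilon$ these scores lie in $[0,1]$, are 1-dependent and satisfy (A1). The mean score is even and equals $\frac12+\epsilon^2(2-\theta^2)/(2\gamma)+O(\epsilon^4)$ in $C^2$, so (A2) holds.

Take $q_0=\pi_0$. On the event $j_0=0$, which has probability $1/4$, induction gives $c_t=1/2$ and $q_t=\pi_{j_t}$ for all $t$. The credit never concentrates.

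## 6 Conclusions

Under (A1) and (A2), and outside a null set of priors when the scores are dependent, ICRA on a continuum shares two properties with a posterior: it finds the best parameter and it becomes Gaussian. With (A3), it has the accuracy $t^{-1/2}$ exactly when $H-\gamma V$ is positive definite. Its width measures its error correctly exactly when $H=\gamma(V+\Gamma)$. If $H-\gamma V$ has a negative eigenvalue, the convergence exponent falls continuously as $\gamma$ grows, and the credit density of the best predictor tends to zero.

These results take the bank size to infinity first and time second. We have not treated a bank that grows with time, mean scores with several stationary points, or switching sources.
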